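\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELX}{\mathcal{ELX}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\KBG}{\mathcal{G}}
\newcommand{\Facts}{\mathcal{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\smodels}{\models^{\ast}}
\newcommand{\ExpTime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\PTime}{\textnormal{\textsc{PTime}}}
\newcommand{\SPi}{\mathsf{SPi}}

\title{Undecidable Without Nesting --- $\EL$ Axiom Schemata of Role Depth One}
\author{Claude}
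\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirschbrunn and Kazakov extended the description logic $\EL$ with concept variables, which range either over $\EL$ concepts (schema semantics) or over arbitrary sets (second-order semantics).
Their undecidability proof uses variables under nested existential restrictions.
We ask what happens for finite, range restricted ontologies in which no variable is nested.
We show that second-order entailment is then \ExpTime-complete, whereas schema entailment is undecidable.
Undecidability holds for one fixed ontology of role depth one that contains no concept names.
Consequently, Lewis's theorem that finitely axiomatized non-iterative modal logics are decidable fails for strictly positive logics.

We also show that the two semantics can differ in the opposite direction.
If either the linearity or the safety condition is removed from the polynomial fragment of Hirschbrunn and Kazakov, schema entailment becomes \ExpTime-complete and second-order entailment becomes undecidable.
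\end{abstract}

\section{Introduction and Motivation}
\label{sec:introduction}

Concept variables allow a single axiom of a Description Logic (DL) to speak about all concepts at once.
For example, $\exists r.\exists s.X\sqsubseteq\exists t.X$ expresses a role chain axiom.
Hirschbrunn and Kazakov \cite{HK23} introduced the extension $\ELX$ of $\EL$ with such variables and gave it two semantics.
Under the \emph{schema semantics}, an axiom stands for all its instances with $\EL$ concepts in place of the variables.
Under the \emph{second-order semantics}, the variables range over all subsets of the domain.
Throughout this paper, ontologies are finite and axioms are \emph{range restricted}, that is, each variable of the right side also occurs on the left side.

Three further conditions appear in \cite{HK23}.
An axiom is \emph{linear} if no variable is repeated on the left, and \emph{safe} if variables occur on the right only in the form $\exists r.X$.
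We call it \emph{right-flat} if no variable on the right lies under two existential restrictions.
For linear and safe axioms the two semantics agree, but entailment is undecidable, because an axiom such as $\exists r_1.\exists r_2.X\sqsubseteq\exists s_1.\exists s_2.X$ is a rewrite rule for words.
If the axioms are also right-flat, entailment is polynomial.
Thus linearity and safety serve to align the semantics, and the ban on nesting serves to obtain decidability.

This raises the question whether \emph{nesting is the only source of undecidability}.
To isolate it, we forbid nested variables on \emph{both} sides, and call such axioms \emph{flat}.
The axioms
\begin{equation}
\exists r.X\sqcap\exists s.X\sqsubseteq\exists t.X
\qquad\text{and}\qquad
\exists r.X\sqsubseteq\exists s.(X\sqcap A),
\label{ax:two}
\end{equation}
which are used in \cite{HK23} to separate the two semantics, are flat.
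There is good reason to expect flat schemata to be decidable.
Lewis \cite{Lewis74} proved that every classical modal logic with finitely many \emph{non-iterative} axioms, i.e., axioms without nested modalities, is decidable, and $\EL$ is much weaker than a classical modal language.

We show that flat schemata are nevertheless undecidable (Section~\ref{sec:undecidability}).
The proof uses the first axiom in \eqref{ax:two}, axioms of the second form with at most one extra concept name on the left, and ordinary $\EL$ axioms.
We then remove all concept names from the construction (Section~\ref{sec:pure}).
This gives an undecidable \emph{strictly positive} modal logic, in the sense of Kikot et al.\ \cite{KKTWZ19}, with finitely many non-iterative axioms.
Under the second-order semantics, in contrast, flat ontologies are \ExpTime-complete.
For right-flat ontologies that are linear, and for those that are safe, the two semantics exchange these roles (Section~\ref{sec:decidability}).
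Table~\ref{tab:results} lists the results.
It determines the status of all eight combinations of the conditions linear, safe and right-flat: those not listed are undecidable under both semantics, because they include listed fragments that are.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
All axioms are & Schema semantics & Second-order semantics\\
\midrule
right-flat, linear, safe & in \PTime\ \cite{HK23} & in \PTime\ \cite{HK23}\\
linear, safe & undecidable \cite{HK23} & undecidable \cite{HK23}\\
flat & undecidable & \ExpTime-complete\\
right-flat, linear & \ExpTime-complete & undecidable (cf.\ \cite{BBL08})\\
right-flat, safe & \ExpTime-complete & undecidable\\
\bottomrule
\end{tabular}
\caption{Entailment of $\EL$ axioms from finite, range restricted $\ELX$ ontologies.}
\label{tab:results}
\end{table}

The earlier undecidable $\EL$ schemata and strictly positive logics known to us all use nested variables \cite{Baader03,Beklemishev15,KKTWZ19,HK23}.
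The gap between the two semantics corresponds to Kripke incompleteness of strictly positive logics, which is studied in depth in \cite{KKTWZ19}.
Tractable cases were obtained from locality properties of semilattices with operators by Sofronie-Stokkermans \cite{Sofronie08}.
Later work on concept variables adds parameterized concepts and identifies decidable fragments for them \cite{HK24,HK26}.
Of the second-order entries in the last three rows, the linear one essentially follows from the undecidability of role chains with range restrictions \cite{BBL08}, a connection already noted in \cite{HK23}.
The safe one adapts the argument for context-free grammar logics \cite{BGM98}, and the flat one uses type elimination \cite{Pratt79}.
Our main contribution concerns the schema semantics.

The idea of the undecidability proof is to regard a domain element as the language of the role paths that leave it.
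An unsafe axiom can attach a concept name to this element, which then changes the letters along all paths.
A non-linear axiom keeps what two elements have in common, as in the product construction for least common subsumers \cite{BKM99}.
It thereby intersects two languages and \emph{forgets} the attached name, so that another name can be attached afterwards.
Changes of letters and intersections with a regular language suffice to perform a rewrite step, in the manner of Nivat's decomposition of rational transductions \cite{Nivat68}.
Under the second-order semantics the attached names cannot be forgotten, and the encoding collapses.

\section{Schema Semantics and Second-Order Semantics}
\label{sec:semantics}

We recall the definitions of \cite{HK23} for the case of $\EL$ and add the notions of flatness.

\begin{defn}[Syntax]
\emph{$\ELX$ concepts} are given by $C::=\top\mid A\mid X\mid C\sqcap C\mid\exists r.C$, where $A$ is a concept name, $X$ a concept variable, and $r$ a role name.
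Concepts without variables are \emph{ground}, or \emph{$\EL$ concepts}.
An \emph{axiom} has the form $C\sqsubseteq D$, where every variable of $D$ occurs in $C$.
An \emph{ontology} is a finite set of axioms.
An occurrence of a variable is \emph{nested} if it lies in the scope of at least two existential restrictions.
The axiom $C\sqsubseteq D$ is
\begin{itemize}
\item \emph{linear} if no variable occurs twice in $C$;
\item \emph{safe} if every occurrence of a variable $X$ in $D$ has the form $\exists r.X$;
\item \emph{right-flat} if $D$ has no nested variable, and \emph{flat} if neither $C$ nor $D$ has one;
\item of \emph{role depth one} if no existential restriction occurs inside another.
\end{itemize}
An ontology has one of these properties if all its axioms do.
\end{defn}

\begin{defn}[Semantics]
A \emph{valuation} $\eta$ for an interpretation $\I$ maps variables to subsets of $\Delta^\I$, and $C^{\I,\eta}$ is the extension of $C$ when each $X$ is read as $\eta(X)$.
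We call $\I$ a \emph{second-order model} of an ontology $\KB$ if $C^{\I,\eta}\subseteq D^{\I,\eta}$ for all $C\sqsubseteq D\in\KB$ and all $\eta$.
We call $\I$ a \emph{schema model} of $\KB$ if $\theta(C)^\I\subseteq\theta(D)^\I$ for all $C\sqsubseteq D\in\KB$ and all substitutions $\theta$ of $\EL$ concepts for variables.
For a ground axiom $\alpha$, we write $\KB\models^2\alpha$ if $\alpha$ holds in all second-order models of $\KB$, and $\KB\smodels\alpha$ if it holds in all schema models.
We abbreviate $\KB\smodels C\sqsubseteq D$ by $C\sqsubseteq_\KB D$.
\end{defn}

Our $\smodels$ is the relation $\smodels_{\EL}$ of \cite{HK23}.
A schema model is exactly an interpretation that satisfies the axioms under all valuations whose values are \emph{definable}, i.e., of the form $F^\I$ for an $\EL$ concept $F$.
Hence every second-order model is a schema model, and $\KB\smodels\alpha$ implies $\KB\models^2\alpha$.

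For a word $w=a_1\cdots a_n$ of role names, $\exists w.C$ denotes $\exists a_1.\cdots\exists a_n.C$. For the empty word $\varepsilon$, it denotes $C$.

\begin{example}
Let $\KB$ consist of the flat axioms
\[
A\sqcap\exists a.X\sqsubseteq\exists a.(X\sqcap A),\qquad
A\sqcap\exists a.X\sqsubseteq\exists b.(X\sqcap A),\qquad
\exists r.X\sqcap\exists s.X\sqsubseteq\exists t.X.
\]
The first two axioms carry $A$ along a path, and at each step they may replace $a$ by $b$.
Hence $A\sqcap\exists aa.E\sqsubseteq_\KB\exists w.E$ for each $w\in\set{aa,ab,ba,bb}$.
The third axiom lets an $s$-successor select among these words:
\[
\exists r.(A\sqcap\exists aa.E)\sqcap\exists s.\exists ab.E\ \sqsubseteq_\KB\ \exists t.\exists ab.E.
\]
The concept passed to $t$ no longer contains $A$.
\end{example}

\section{Undecidability Without Nesting}
\label{sec:undecidability}

In this section we iterate the mechanism of the example.
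We fix a monoid $M$ with a finite set $\Gamma_0$ of generators, finitely many defining relations, and an undecidable word problem \cite{Post47}.
Let $\Gamma=\Gamma_0\cup\set{\#}$ for a new padding symbol $\#$, and let $h\colon\Gamma^*\to M$ be the natural homomorphism, with $h(\#)=1$.
It is thus undecidable whether $h(u)=h(v)$ for given $u,v\in\Gamma_0^*$.

We first make the relations length preserving.
In each defining relation, append $\#$'s to the shorter side until the lengths agree.
Let $R$ consist of the resulting pairs, the pairs $(\gamma\#,\#\gamma)$ for $\gamma\in\Gamma_0$, and the converses of all these pairs.
Then $|x|=|y|$ and $h(x)=h(y)$ for every $(x,y)\in R$.
We write $u\to v$ if $v$ results from $u$ by replacing a factor $x$ with $y$ for some $(x,y)\in R$.

\begin{lem}
\label{lem:padding}
If $u,v\in\Gamma_0^*$ and $h(u)=h(v)$, then $u\#^{n-|u|}\to^* v\#^{n-|v|}$ for some $n$.
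\end{lem}

\begin{proof}
Take a derivation of $v$ from $u$ by the defining relations, and let $n$ be the maximal length of a word in it.
Pad all its words on the right to length $n$.
To simulate a step, move as many $\#$'s as the padded relation requires to the position behind the factor to be replaced, apply the padded relation, and move all $\#$'s back to the end.
By the choice of $n$, enough $\#$'s are available.
\end{proof}

We use the elements of $\Theta=\Gamma\times\Gamma$ as role names and put $\square=(\#,\#)$.
A word over $\Theta$ has two tracks, given by the projections $\pi_1,\pi_2\colon\Theta^*\to\Gamma^*$.
For $|x|=|y|$, we denote by $x\otimes y$ the word with tracks $x$ and $y$.
Let
\[
P=\set{(\gamma,\gamma)\mid\gamma\in\Gamma}\cup\set{x\otimes y\mid(x,y)\in R},
\]
and let $S$ be the set of all suffixes of words in $P$, including $\varepsilon$ and these words themselves.

\begin{defn}[The Ontology $\KB_M$]
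The ontology $\KB_M$ uses the role names in $\Theta\cup\set{r,s,t}$ and the concept names $A_1$, $A_2$, $E$, and $G_w$ for $w\in S$.
Its axioms are the following, for $i\in\set{1,2}$:
\begin{align}
&\exists r.X\sqcap\exists s.X\sqsubseteq\exists t.X, \label{ax:join}\\
&\exists t.X\sqsubseteq\exists r.(X\sqcap A_i), \label{ax:tag}\\
&A_i\sqcap\exists a.X\sqsubseteq\exists b.(X\sqcap A_i) &&(a,b\in\Theta,\ \pi_i(a)=\pi_i(b)), \label{ax:rewrite}\\
&E\sqsubseteq\exists\square.E,\qquad G_{aw}\sqsubseteq\exists a.G_w &&(a\in\Theta,\ aw\in S), \label{ax:gen}\\
&G_\varepsilon\sqsubseteq E,\qquad G_\varepsilon\sqsubseteq G_p &&(p\in P), \label{ax:sub}\\
&\exists\square.E\sqsubseteq E. \label{ax:pad}
\end{align}
For $w\in\Theta^*$, we put $[w]=\exists s.G_\varepsilon\sqcap\exists t.\exists w.E$.
\end{defn}

Intuitively, $A_i$ keeps track $i$ and changes the other track arbitrarily, and $G_\varepsilon$ checks that the two tracks are related by rewriting.

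\begin{lem}
\label{lem:derive}
If $u,v\in\Gamma_0^*$ and $h(u)=h(v)$, then $[u\otimes u]\sqsubseteq_{\KB_M}[v\otimes v]$.
\end{lem}

\begin{proof}
We write $\sqsubseteq$ for $\sqsubseteq_{\KB_M}$ and establish three claims for $w,w'\in\Theta^*$.
\begin{itemize}
\item[(a)] \emph{If $\pi_i(w)=\pi_i(w')$, then $A_i\sqcap\exists w.E\sqsubseteq\exists w'.E$.}
This is trivial for empty words.
For $w=aw_1$ and $w'=bw_1'$, axiom \eqref{ax:rewrite} and induction give
$A_i\sqcap\exists a.\exists w_1.E\sqsubseteq\exists b.(\exists w_1.E\sqcap A_i)\sqsubseteq\exists b.\exists w_1'.E$.
\item[(b)] \emph{If $w'\in P^*$, then $G_\varepsilon\sqsubseteq\exists w'.E$.}
Indeed, \eqref{ax:gen} and \eqref{ax:sub} give $G_\varepsilon\sqsubseteq\exists p.G_\varepsilon$ for all $p\in P$, and $G_\varepsilon\sqsubseteq E$.
\item[(c)] \emph{If $\pi_i(w)=\pi_i(w')$ and $w'\in P^*$, then $[w]\sqsubseteq[w']$.}
By \eqref{ax:tag} and (a), we have $[w]\sqsubseteq\exists r.\exists w'.E$.
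By (b), we have $[w]\sqsubseteq\exists s.\exists w'.E$.
Now apply \eqref{ax:join} with $\exists w'.E$ in place of $X$.
\end{itemize}
If $x\to y$, then $x\otimes y$ and $y\otimes y$ belong to $P^*$.
So (c) yields $[x\otimes x]\sqsubseteq[x\otimes y]\sqsubseteq[y\otimes y]$.
Moreover, $[w]$ and $[w\square]$ are equivalent by \eqref{ax:gen} and \eqref{ax:pad}.
The statement now follows from Lemma~\ref{lem:padding}.
\end{proof}

For the converse we need a schema model, so we must control the instances of the axioms for \emph{all} $\EL$ concepts.
We build this model from languages.
A language $L\subseteq\Theta^*$ is \emph{padded} if $w\in L\Leftrightarrow w\square\in L$ for all $w$.
For $i\in\set{1,2}$, it is \emph{$i$-closed} if $w\in L$ and $\pi_i(w)=\pi_i(w')$ imply $w'\in L$.
Every language counts as $0$-closed.
These properties are preserved by intersections and by the derivatives $a^{-1}L=\set{w\mid aw\in L}$.

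Let $\DD$ be the set of pairs $(L,i)$ such that $i\in\set{0,1,2}$ and $L$ is padded and $i$-closed.
It is a semilattice under
\[
(L,i)\wedge(L',i')=\begin{cases}(L\cap L',i)&\text{if }i=i',\\(L\cap L',0)&\text{otherwise.}\end{cases}
\]
In the associated order, $(L,i)\preceq(L',i')$ iff $L\subseteq L'$ and $i\in\set{0,i'}$.

\begin{defn}[Language Interpretation]
For $u\in\Gamma_0^*$ and $i\in\set{1,2}$, let
\[
L_i=\set{w\in\Theta^*\mid h(\pi_i(w))=h(u)},\qquad
\Eq=\set{w\in\Theta^*\mid h(\pi_1(w))=h(\pi_2(w))}.
\]
The interpretation $\I=\I_u$ has the domain $\DD\cup\set{o}$, where $o$ is a new element, and
\begin{align*}
A_i^\I&=\set{(L,j)\in\DD\mid j=i}, & r^\I&=\set{o}\times\set{(L_1,1),(L_2,2)},\\
E^\I&=\set{(L,j)\in\DD\mid\varepsilon\in L}, & s^\I&=\set{o}\times\set{(\Eq,0)},\\
G_w^\I&=\set{(L,j)\in\DD\mid w\cdot\Eq\subseteq L}, & t^\I&=\set{o}\times\set{(L_1\cap L_2,0)}.
\end{align*}
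For $a\in\Theta$, the relation $a^\I$ is the function $(L,j)\mapsto(a^{-1}L,j)$ on $\DD$.
All other names are interpreted by the empty set.
\end{defn}

This is well defined, since $L_1$, $L_2$ and $\Eq$ are padded and $L_i$ is $i$-closed.

\begin{lem}[Meet Property]
\label{lem:meet}
For every $\EL$ concept $F$ and all $d,e\in\DD$, we have $d\wedge e\in F^\I$ iff $d\in F^\I$ and $e\in F^\I$.
In particular, $d\in F^\I$ and $d\preceq e$ imply $e\in F^\I$.
\end{lem}

\begin{proof}
We use induction on $F$.
\begin{itemize}
\item For $\top$ and for concept names, the claim is immediate from the definition.
\item For conjunctions, it follows from the induction hypothesis.
\item For $F=\exists a.F_1$ with $a\in\Theta$, the function $a^\I$ commutes with $\wedge$, because $a^{-1}(L\cap L')=a^{-1}L\cap a^{-1}L'$. So the induction hypothesis applies to the $a$-successors of $d$ and $e$.
\item For $F=\exists q.F_1$ with $q\notin\Theta$, no element of $\DD$ belongs to $F^\I$.\qedhere
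\end{itemize}
\end{proof}

\begin{lem}
\label{lem:model}
The interpretation $\I=\I_u$ is a schema model of $\KB_M$.
For $v\in\Gamma_0^*$, we have $o\in[v\otimes v]^\I$ iff $h(v)=h(u)$.
\end{lem}

\begin{proof}
Let $F$ be the $\EL$ concept substituted for $X$.
\begin{itemize}
\item Axiom \eqref{ax:join}. Only $o$ can satisfy the left side.
If it does, then $F^\I$ contains $(\Eq,0)$ and some $(L_i,i)$.
Since $L_i\cap\Eq=L_1\cap L_2$, their meet is the $t$-successor of $o$.
It belongs to $F^\I$ by Lemma~\ref{lem:meet}.
\item Axiom \eqref{ax:tag}. Again only $o$ matters.
If $(L_1\cap L_2,0)\in F^\I$, then $(L_i,i)\in(F\sqcap A_i)^\I$ by Lemma~\ref{lem:meet}.
\item Axiom \eqref{ax:rewrite}. An element of $A_i^\I$ has the form $(L,i)$ with $L$ being $i$-closed.
Hence $a^{-1}L=b^{-1}L$.
So its $a$-successor is also its $b$-successor, and it lies in $A_i^\I$.
\item Axioms \eqref{ax:gen}--\eqref{ax:pad}. For padded $L$, we have $\varepsilon\in L$ iff $\varepsilon\in\square^{-1}L$, so $E^\I=(\exists\square.E)^\I$.
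Next, $aw\cdot\Eq\subseteq L$ implies $w\cdot\Eq\subseteq a^{-1}L$.
Finally, $\varepsilon\in\Eq$, and $p\cdot\Eq\subseteq\Eq$ for $p\in P$ because $h(\pi_1(p))=h(\pi_2(p))$.
\end{itemize}
For the second statement, note that $o\in(\exists s.G_\varepsilon)^\I$, and that $(L,j)\in(\exists w.E)^\I$ iff $w\in L$.
Thus $o\in[v\otimes v]^\I$ iff $v\otimes v\in L_1\cap L_2$, which means $h(v)=h(u)$.
\end{proof}

The two directions together give our first main result.

\begin{thm}
\label{thm:undecidable}
There is a fixed ontology $\KB$ of role depth one, and hence flat, for which it is undecidable whether $\KB\smodels\alpha$ for a given $\EL$ axiom $\alpha$.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:derive} and~\ref{lem:model}, $\KB_M\smodels[u\otimes u]\sqsubseteq[v\otimes v]$ iff $h(u)=h(v)$.
\end{proof}

In particular, flat schemata have no effective subformula property: no algorithm computes from $\alpha$ a finite set of concepts whose substitution into $\KB_M$ suffices to decide $\KB_M\smodels\alpha$.

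\begin{example}
Under the second-order semantics, the encoding fails.
Taking a singleton for $X$ in \eqref{ax:tag} shows that every $t$-successor belongs to both $A_1$ and $A_2$.
By claim (a) in the proof of Lemma~\ref{lem:derive}, both tracks can then be changed without any check.
Hence $\KB_M\models^2[u\otimes u]\sqsubseteq[v\otimes v]$ for all $u$ and $v$.
\end{example}

\section{When Concept Names Are Absent}
\label{sec:pure}

The axioms of a modal logic are closed under substitution for all their atoms, so they correspond to ontologies without concept names.
We could replace a name $B$ by $\exists n_B.\top$ for a new role $n_B$, but this would turn $\exists r.(X\sqcap B)$ into a concept of role depth two.
Instead, we store a copy of $\exists n_B.\top$ in a successor, from which an axiom can fetch it by means of a variable.
The query provides these successors for one element, and two further kinds of axioms pass them on.

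Let $N$ be the set of concept names of $\KB_M$.
We call the members of $N\cup\Theta\cup\set{r,s,t}$ \emph{old} symbols.
Take new roles $k$, $\ell$, and $n_B$, $c_B$ for each $B\in N$.
For a concept $C$, let $C'$ result from replacing each $B\in N$ with $\exists n_B.\top$.

\begin{defn}[The Ontology $\KB_M'$]
Each axiom in \eqref{ax:tag}--\eqref{ax:gen} can be written as $C\sqsubseteq\exists q.(D\sqcap B)$ with $D\in\set{X,\top}$ and $B\in N$.
For each of them, $\KB_M'$ contains
\begin{equation}
C'\sqcap\exists c_B.Y\sqsubseteq\exists q.(D\sqcap Y). \label{ax:lookup}
\end{equation}
It also contains \eqref{ax:join}, the axiom $B_1'\sqsubseteq B_2'$ for each $B_1\sqsubseteq B_2$ in \eqref{ax:sub}, and
\begin{align}
\exists\square.Y\sqcap\exists c_E.Y&\sqsubseteq Y, \label{ax:up}\\
\exists\ell.\top\sqcap X&\sqsubseteq\exists k.X, \label{ax:loop}\\
X\sqcap\exists k.X\sqcap\exists q.Y&\sqsubseteq\exists q.(X\sqcap Y)\qquad\text{for every old role $q$.} \label{ax:push}
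\end{align}
Let $\Lambda_0$ be the conjunction of all $\exists c_B.B'$ with $B\in N$.
We put $Z=\exists\ell.\top\sqcap\Lambda_0$ and $\Lambda=\Lambda_0\sqcap\exists k.Z$.
\end{defn}

In the left sides of \eqref{ax:tag}--\eqref{ax:gen}, concept names occur only outside existential restrictions.
Hence $\KB_M'$ has role depth one, and it contains no concept names.

\begin{lem}
\label{lem:transfer}
Let $F_1$ and $F_2$ be $\EL$ concepts over the old symbols.
If $F_1\sqsubseteq_{\KB_M}F_2$, then $\Lambda\sqcap F_1'\sqsubseteq_{\KB_M'}F_2'$.
\end{lem}

\begin{proof}
Substituting $Z$ for $X$ in \eqref{ax:loop} gives $Z\sqsubseteq_{\KB_M'}\exists k.Z$.
Hence $Z\sqsubseteq_{\KB_M'}\Lambda$, and therefore $\Lambda\sqsubseteq_{\KB_M'}\exists k.\Lambda$.
Substituting $\Lambda$ for $X$ in \eqref{ax:push}, we obtain
\begin{equation}
\Lambda\sqcap\exists q.F\sqsubseteq_{\KB_M'}\exists q.(\Lambda\sqcap F) \label{eq:inherit}
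\end{equation}
for every old role $q$ and every $\EL$ concept $F$.

Let $\J$ be a schema model of $\KB_M'$ with $\Lambda^\J\neq\emptyset$.
Define $\I$ on the domain $\Lambda^\J$ by restricting the old roles, putting $B^\I=(B')^\J\cap\Lambda^\J$ for $B\in N$, and leaving all other names empty.
By induction, using \eqref{eq:inherit} for existential restrictions,
\begin{equation}
F^\I=(F')^\J\cap\Lambda^\J\quad\text{for every $\EL$ concept $F$ over the old symbols.} \label{eq:relativize}
\end{equation}

We claim that $\I$ is a schema model of $\KB_M$.
If the concept $F$ substituted for $X$ contains a symbol that is not old, then $F^\I=\emptyset$, and so is the extension of every left side containing $F$.
In all other cases we use \eqref{eq:relativize}.
Axioms \eqref{ax:join} and \eqref{ax:sub} follow directly from their counterparts in $\KB_M'$.
Every element of $\Lambda^\J$ satisfies $\exists c_B.B'$ in $\J$.
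Therefore \eqref{ax:tag}--\eqref{ax:gen} follow from \eqref{ax:lookup} under the substitution $[X/F',Y/B']$, and \eqref{ax:pad} follows from \eqref{ax:up} under $[Y/E']$.

Thus $F_1^\I\subseteq F_2^\I$, and \eqref{eq:relativize} gives $(\Lambda\sqcap F_1')^\J\subseteq(F_2')^\J$.
\end{proof}

\begin{lem}
\label{lem:puremodel}
If $u,v\in\Gamma_0^*$ and $\Lambda\sqcap[u\otimes u]'\sqsubseteq_{\KB_M'}[v\otimes v]'$, then $h(u)=h(v)$.
\end{lem}

\begin{proof}
Let $\I=\I_u$.
For each $B\in N$, the set $B^\I$ has a $\preceq$-least element $m_B$.
Namely, $m_{A_i}=(\emptyset,i)$, $m_E=(\square^*,0)$, and $m_{G_w}=(L,0)$ for the least padded language $L$ containing $w\cdot\Eq$.
Extend $\I$ to $\J$ by a new element $z$, keep the interpretation of the old symbols, and put
\[
n_B^\J=B^\I\times\set{z},\qquad c_B^\J=\Delta^\J\times\set{m_B},\qquad k^\J=\Delta^\J\times\set{z},\qquad \ell^\J=\set{(z,z)}.
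\]
Then $(B')^\J=B^\J=B^\I$, and $\Lambda^\J=\Delta^\J$.
By Lemma~\ref{lem:model}, $o\in(\Lambda\sqcap[u\otimes u]')^\J$, and $o\in([v\otimes v]')^\J$ only if $h(u)=h(v)$.
It remains to show that $\J$ is a schema model of $\KB_M'$.

For a new role $q$, the set $(\exists q.F)^\J\cap\DD$ is $\emptyset$, $\DD$, or $B^\I$ for some $B\in N$.
So the induction for the meet property goes through for $\J$.
The verification of the axioms in Lemma~\ref{lem:model} used only this property and the interpretation of the old symbols, and $z$ satisfies no left side of $\KB_M$.
Hence $\J$ is a schema model of $\KB_M$.
This settles \eqref{ax:join} and the axioms $B_1'\sqsubseteq B_2'$.
We check the others.
\begin{itemize}
\item Axiom \eqref{ax:lookup}, with $F$ in place of $Y$.
If some element satisfies the left side, then $m_B\in F^\J$, so $B^\J\subseteq F^\J$ by the meet property.
The instance now follows from the corresponding instance of $C\sqsubseteq\exists q.(D\sqcap B)$.
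\item Axiom \eqref{ax:up}, with $F$ in place of $Y$.
An element satisfying the left side has the form $(L,i)$, and $F^\J$ contains $(\square^{-1}L,i)$ and $(\square^*,0)$.
As $L$ is padded, their meet is $(L\cap\square^*,0)\preceq(L,i)$.
Hence $(L,i)\in F^\J$.
\item Axiom \eqref{ax:loop}. Only $z$ has an $\ell$-successor, and $(z,z)\in k^\J$.
\item Axiom \eqref{ax:push}, with $F$ in place of $X$.
Let $d$ satisfy the left side.
Then $d,z\in F^\J$, and $d\neq z$ because $d$ has a successor for an old role.
A top-level conjunct of $F$ that holds at $z$ is $\top$ or an existential restriction over $k$, $\ell$, or some $c_B$.
The role $\ell$ is excluded, since the conjunct also holds at $d$.
The remaining conjuncts have the same truth value at all elements.
So $F^\J=\Delta^\J$, and $d$ satisfies the right side.\qedhere
\end{itemize}
\end{proof}

Lemmas~\ref{lem:derive}, \ref{lem:transfer} and~\ref{lem:puremodel} show that $\Lambda\sqcap[u\otimes u]'\sqsubseteq_{\KB_M'}[v\otimes v]'$ iff $h(u)=h(v)$.
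This proves the following strengthening of Theorem~\ref{thm:undecidable}.

\begin{thm}
\label{thm:pure}
There is a fixed ontology $\KB$ of role depth one without concept names for which it is undecidable whether $\KB\smodels\alpha$, even for $\EL$ axioms $\alpha$ that contain no concept names and only the roles of $\KB$.
\end{thm}

In modal notation, $\exists q$ is a diamond $\Diamond_q$, and an axiom without concept names is a \emph{strictly positive implication}.
The logic $\SPi+\Sigma$ axiomatized by a set $\Sigma$ of such implications consists of the implications that are valid in every meet-semilattice with top and monotone operators that validates $\Sigma$.
Each such algebra embeds into the algebra of all subsets of some Kripke frame \cite[Theorem~3]{KKTWZ19}.

\begin{coro}
\label{cor:lewis}
There is a finite set $\Sigma$ of non-iterative strictly positive implications, in finitely many diamonds, such that $\SPi+\Sigma$ is undecidable.
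\end{coro}

\begin{proof}
Let $\Sigma=\KB_M'$, and let $\alpha$ be as in Theorem~\ref{thm:pure}.
We show that $\alpha\in\SPi+\Sigma$ iff $\Sigma\smodels\alpha$.
The definable sets of a schema model of $\Sigma$ form an algebra validating $\Sigma$, which gives the direction from left to right.
Conversely, suppose that $\alpha$ fails in an algebra validating $\Sigma$, and embed this algebra into the subsets of a frame.
Interpret all concept names by the whole frame and all roles outside $\Sigma$ by the identity relation.
Then every definable set lies in the image of the embedding.
So we obtain a schema model of $\Sigma$ in which $\alpha$ fails.
\end{proof}

\section{Decidability}
\label{sec:decidability}

The ontology $\KB_M$ combines a non-linear axiom with unsafe ones, and the reduction depends on the schema semantics.
We now show that each of these three ingredients is necessary.
We begin with a normal form.

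\begin{lem}[Normal Form]
\label{lem:normal}
Under either semantics, entailment of an $\EL$ axiom from a right-flat ontology reduces in polynomial time to entailment of an inclusion $A_0\sqsubseteq B_0$ between concept names from an ontology whose right sides have one of the forms
\[
B,\qquad \exists r.B,\qquad X,\qquad \exists r.(D_1\sqcap\dots\sqcap D_n).
\]
Here $B$ is a concept name, each $D_j$ is a concept name or a variable, and at least one $D_j$ is a variable.
The reduction preserves linearity and safety, and it maps flat ontologies to ontologies of role depth one.
\end{lem}

\begin{proof}
For every ground subconcept $F$ of the input, take a concept name $B_F$, which is $F$ itself if $F$ is a concept name and is fresh otherwise.
For these subconcepts, add both inclusions of $B_\top\equiv\top$, $B_{F\sqcap G}\equiv B_F\sqcap B_G$, and $B_{\exists r.F}\equiv\exists r.B_F$.
Replace every maximal ground subconcept $F$ in the original axioms and in the query by $B_F$.
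Split top-level conjunctions on right sides and delete axioms with right side $\top$.
The result has the stated form.

Every model of the new ontology satisfies $B_F\equiv F$ and is thus a model of the original one.
Conversely, a model of the original ontology becomes a model of the new one when each $B_F$ is reinterpreted as $F$.
This also holds for schema models, since no new sets become definable.
\end{proof}

In the next three proofs, $\KB$ is in normal form, the query is $A_0\sqsubseteq B_0$, and $N$ is the set of concept names in $\KB$ and the query.
For linear ontologies it suffices to substitute conjunctions of these names.
The proof adapts the canonical interpretation and the singleton argument of \cite{HK23}.

\begin{lem}
\label{lem:linear}
Schema entailment for right-flat linear ontologies is in \ExpTime.
\end{lem}

\begin{proof}
Let $H$ contain one conjunction for each subset of $N$, and let $\KBG$ be the set of instances of $\KB$ with concepts from $H$.
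This $\EL$ ontology has exponential size, and $\EL$ entailment is polynomial \cite{BBL05}.
Clearly, $\KBG\models A_0\sqsubseteq B_0$ implies $A_0\sqsubseteq_\KB B_0$.

For the converse, define $\I$ on the domain $H$ as follows: $F\in B^\I$ iff $\KBG\models F\sqsubseteq B$, and $(F,G)\in r^\I$ iff $\KBG\models F\sqsubseteq\exists r.G$.
Since $A_0\in A_0^\I$, it suffices to show that $\I$ is a schema model of $\KB$.
We use two facts.
\begin{itemize}
\item[(a)] If $F,G\in H$ and $\KBG\models F\sqsubseteq G$, then the element $F$ satisfies every $\EL$ concept that $G$ satisfies.
Indeed, $F$ has all concept names and all successors of $G$.
\item[(b)] Suppose that no variable is repeated in $C$, that $\theta$ is a ground substitution, and that $F\in\theta(C)^\I$.
Then there is a substitution $\sigma$ with $\sigma(X)\in\theta(X)^\I\subseteq H$ for all variables $X$ of $C$, such that $\KBG\models F\sqsubseteq\sigma(C)$.
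This follows by induction on $C$.
The cases of $\top$ and concept names are immediate.
For $C=X$, take $\sigma(X)=F$.
For $C=\exists r.C_1$, apply the induction hypothesis to a witnessing successor.
For a conjunction, combine the two substitutions, whose variables are disjoint.
\end{itemize}
Now let $C\sqsubseteq D\in\KB$ and $F\in\theta(C)^\I$, and take $\sigma$ as in (b).
Then $\KBG\models F\sqsubseteq\sigma(D)$.
If $D$ is a concept name, then $F\in D^\I$.
If $D=X$, then $F\in\theta(X)^\I$ by (a).
Otherwise $D=\exists r.D_0$, where $D_0$ is a conjunction of one or more names and variables.
Then $\sigma(D_0)$ is equivalent to some $G\in H$, and $(F,G)\in r^\I$.
The element $G$ satisfies each concept name in $D_0$ and, by (a), also $\theta(X)$ for each variable $X$ in $D_0$.
Hence $F\in\theta(D)^\I$.
\end{proof}

For safe ontologies we use sets of names in the dual way: a set stands for the \emph{common} consequences of its members.

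\begin{lem}
\label{lem:safe}
Schema entailment for right-flat safe ontologies is in \ExpTime.
\end{lem}

\begin{proof}
All right sides have the form $B$, $\exists r.B$, or $\exists r.X$.
We compute a set $\Facts$ of \emph{facts} $(A,B)$ and $(A,r,Q)$, where $A,B\in N$, $Q\subseteq N$, and $r$ occurs in $\KB$.
The current set $\Facts$ determines an interpretation $\I$ with domain $2^N$. For all concept names $B$ and role names $r$,
\begin{align*}
U\in B^\I&\iff(A,B)\in\Facts\text{ for all }A\in U,\\
(U,Q)\in r^\I&\iff\text{for each $A\in U$ there is $Q_A\subseteq Q$ with }(A,r,Q_A)\in\Facts.
\end{align*}
A map $\sigma$ from variables to subsets of $N$ determines the valuation $\eta_\sigma(X)=2^{\sigma(X)}$.
We start with $\Facts=\set{(A,A)\mid A\in N}$.
Whenever $C\sqsubseteq D\in\KB$ and $\set{A}\in C^{\I,\eta_\sigma}$, we add
\[
(A,B)\ \text{ if }D=B,\qquad (A,r,\set{B})\ \text{ if }D=\exists r.B,\qquad (A,r,\sigma(X))\ \text{ if }D=\exists r.X.
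\]
There are exponentially many facts and maps $\sigma$ on the variables of $\KB$, so a fixed point is reached in exponential time.
We claim that, at the fixed point, $(A_0,B_0)\in\Facts$ iff $A_0\sqsubseteq_\KB B_0$.

$(\Rightarrow)$:
Let $\tau(U)$ be the set of $\EL$ concepts $F$ with $A\sqsubseteq_\KB F$ for all $A\in U$.
Note that $U\subseteq Q$ implies $\tau(Q)\subseteq\tau(U)$.
Call $(A,B)$ \emph{sound} if $A\sqsubseteq_\KB B$, and call $(A,r,Q)$ \emph{sound} if $A\sqsubseteq_\KB\exists r.F$ for all $F\in\tau(Q)$.
The initial facts are sound.
Assume that all current facts are sound, and let $\theta$ satisfy $\theta(X)\in\tau(\sigma(X))$ for all $X$.
We show by induction on $C$ that
\[
U\in C^{\I,\eta_\sigma}\quad\text{implies}\quad\theta(C)\in\tau(U).
\]
For $C=X$, this holds because $U\subseteq\sigma(X)$.
For $C=\exists r.C_1$ with witness $Q$, we have $\theta(C_1)\in\tau(Q)\subseteq\tau(Q_A)$ for each $A\in U$, and so $A\sqsubseteq_\KB\exists r.\theta(C_1)$.
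The other cases are immediate.
Hence, when a fact is added, $A\sqsubseteq_\KB\theta(C)\sqsubseteq_\KB\theta(D)$ for every such $\theta$.
If $D$ is ground, map all variables to $\top$.
If $D=\exists r.X$, map $X$ to an arbitrary member of $\tau(\sigma(X))$ and all other variables to $\top$.
In both cases we see that the new fact is sound.

$(\Leftarrow)$:
For every $\EL$ concept $F$,
\begin{equation}
U\in F^\I\iff\set{A}\in F^\I\text{ for all }A\in U. \label{eq:product}
\end{equation}
In the induction on $F$, only $F=\exists r.F_1$ needs an argument.
An $r$-successor of $U$ is an $r$-successor of each $\set{A}\subseteq U$.
Conversely, if each $\set{A}\subseteq U$ has an $r$-successor in $F_1^\I$, then the union of these successors is an $r$-successor of $U$, and it lies in $F_1^\I$ by the induction hypothesis.

Now let $\theta$ be a ground substitution and put $\sigma(X)=\set{A\in N\mid\set{A}\in\theta(X)^\I}$.
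By \eqref{eq:product}, $\theta(X)^\I=\eta_\sigma(X)$.
As $\Facts$ is a fixed point, every singleton in $\theta(C)^\I$ belongs to $\theta(D)^\I$, for each $C\sqsubseteq D\in\KB$.
By \eqref{eq:product} again, $\theta(C)^\I\subseteq\theta(D)^\I$.
So $\I$ is a schema model of $\KB$.
Since $\set{A_0}\in A_0^\I$, the entailment $A_0\sqsubseteq_\KB B_0$ gives $(A_0,B_0)\in\Facts$.
\end{proof}

Under the second-order semantics, a flat axiom only constrains an element and its immediate successors.
This allows us to use type elimination.

\begin{lem}
\label{lem:stars}
Second-order entailment for flat ontologies is in \ExpTime.
\end{lem}

\begin{proof}
In normal form, $\KB$ has role depth one. Let $m$ be the number of its axioms.
The \emph{type} of an element is the set of names from $N$ that it satisfies.
A \emph{star} is an interpretation of $N$ and the roles of $\KB$ with at most $m+1$ elements and a distinguished \emph{center}, in which all edges start at the center.
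Loops at the center are allowed.
A star is \emph{good} if every axiom of $\KB$ holds at its center under every valuation.
Up to isomorphism there are exponentially many stars, and each can be tested in exponential time.

Starting from all subsets of $N$, repeatedly delete any type that is not the type of the center of a good star all of whose elements have remaining types.
We claim that $\KB\not\models^2A_0\sqsubseteq B_0$ iff some surviving type contains $A_0$ but not $B_0$.

$(\Leftarrow)$:
Start with one element of such a type.
To each element not yet treated, attach a fresh copy of a good star witnessing the survival of its type, identifying the element with the center.
In the limit, the edges leaving an element are exactly those of its own star.
Whether an element satisfies a concept of role depth one under $\eta$ depends only on this star and on the restriction of $\eta$ to it.
So the limit is a second-order model of $\KB$, and it refutes $A_0\sqsubseteq B_0$.

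$(\Rightarrow)$:
Let $\I$ be a second-order model of $\KB$ and $d\in\Delta^\I$.
Let $U$ consist of $d$ and one witness for each ground right side $\exists r.B$ that holds at $d$.
Restricting $\I$ to $U$ and to the edges leaving $d$ gives a star with center $d$.
To see that it is good, let $C\sqsubseteq D\in\KB$, and let $d$ satisfy $C$ in the star under a valuation $\eta$ whose values are subsets of $U$.
Then $d\in C^{\I,\eta}\subseteq D^{\I,\eta}$.
If $D$ is a name or a variable, it holds at $d$ in the star.
If $D=\exists r.B$, a witness was put into $U$.
Otherwise, each witness for $D$ in $\I$ lies in $\eta(X)\subseteq U$ for some variable $X$.
So the star is good.
Consequently, no type realized in $\I$ is ever deleted.
\end{proof}

For the lower bounds we use a single abstract form of alternating computation.

\begin{defn}[Coordinate Game]
Let $V=\set{1,\dots,n}\times\Omega$ for some $n\geq1$ and a finite set $\Omega$.
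A \emph{position} is a subset of $V$ that is a partial function from $\set{1,\dots,n}$ to $\Omega$.
An \emph{action} is a partial function $a$ from $V$ to $V$ that preserves the first component.
We write $a(Q)$ for the image of $Q\subseteq V$.
A \emph{coordinate game} consists of $V$, a set $\Pi$ of pairs of actions, and two total positions $c_0$ and $c_f$.
Its \emph{winning set} $W$ is the least set of positions that contains $c_f$, and contains $c$ whenever $a(c),b(c)\in W$ for some $(a,b)\in\Pi$.
\end{defn}

Actions map positions to positions, and all positions in $W$ are total.
Deciding $c_0\in W$ is \ExpTime-hard, because alternating polynomial space equals exponential time \cite{CKS81}.
Indeed, take a machine with binary branching and a single accepting configuration.
Use one coordinate for each tape cell, and one for the state together with the head position.
A transition at a given head position is an action.
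It is defined on the state coordinate and on the scanned cell only for the required values, and it is the identity on the other cells.
Put $(a,a)$ into $\Pi$ for each existential transition, and $(a,b)$ for the two transitions of each universal step.
Then $W$ is the set of configurations from which the machine accepts.

\begin{lem}
\label{lem:hard}
Entailment for flat linear ontologies is \ExpTime-hard under both semantics.
Schema entailment for right-flat safe ontologies is \ExpTime-hard.
\end{lem}

\begin{proof}
Given a game, we use its actions as role names, and we take concept names $A$ and $B_v$ for $v\in V$.
Below, an axiom mentioning $a(v)$ is included whenever $a(v)$ is defined, and an axiom mentioning $a$ and $b$ is included for each $(a,b)\in\Pi$.

\emph{Flat linear ontologies.}
Here unsafe axioms act as value restrictions, which are a known source of hardness in Horn DLs \cite{KRH13}.
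For a position $c$, let $B_c$ be the conjunction of all $B_v$ with $v\in c$.
Let $\KB$ consist of
\[
\top\sqsubseteq\exists a.\top,\qquad
B_v\sqcap\exists a.X\sqsubseteq\exists a.(X\sqcap B_{a(v)}),\qquad
B_{c_f}\sqsubseteq A,\qquad
\exists a.A\sqcap\exists b.A\sqsubseteq A.
\]
The first axiom and repeated use of the second give $B_c\sqsubseteq_\KB\exists a.B_{a(c)}$.
By induction on $W$, it follows that $B_c\sqsubseteq_\KB A$ for all $c\in W$.
Conversely, take the set of positions as a domain, and interpret $B_v$ by $\set{c\mid v\in c}$, $a$ by the function $c\mapsto a(c)$, and $A$ by $W$.
This is a second-order model of $\KB$, and it refutes $B_{c_0}\sqsubseteq A$ if $c_0\notin W$.
So, under either semantics, $\KB$ entails $B_{c_0}\sqsubseteq A$ iff $c_0\in W$.

\emph{Right-flat safe ontologies.}
Let $c_f=\set{v_1,\dots,v_n}$, take further roles $t,s_1,\dots,s_n$, and let $\KB$ consist of
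\begin{align}
&B_{a(v)}\sqsubseteq\exists a.B_v,\qquad\text{and}\qquad B_v\sqsubseteq A\ \text{ for }v\in c_0, \label{ax:g1}\\
&\exists s_1.X\sqcap\dots\sqcap\exists s_n.X\sqsubseteq\exists t.X, \label{ax:g2}\\
&\exists t.\exists a.X\sqcap\exists t.\exists b.X\sqsubseteq\exists t.X. \label{ax:g3}
\end{align}
Put $C=\exists s_1.B_{v_1}\sqcap\dots\sqcap\exists s_n.B_{v_n}$.
We show that $C\sqsubseteq_\KB\exists t.A$ iff $c_0\in W$.

We first prove by induction on $c\in W$ that $C\sqsubseteq_\KB\exists t.F$ for every $F$ such that $B_v\sqsubseteq_\KB F$ for all $v\in c$.
For $c=c_f$, use \eqref{ax:g2}.
In the induction step, \eqref{ax:g1} gives $B_v\sqsubseteq_\KB\exists a.F$ for all $v\in a(c)$, so $C\sqsubseteq_\KB\exists t.\exists a.F$.
The same holds for $b$, and \eqref{ax:g3} applies.
If $c_0\in W$, we can take $c=c_0$ and $F=A$.

For the converse, define $\I$ on $2^V\cup\set{o}$ by
\begin{gather*}
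B_v^\I=2^{\set{v}},\qquad A^\I=2^{c_0},\qquad a^\I=\set{(U,Q)\mid Q\subseteq V,\ U\subseteq a(Q)},\qquad s_j^\I=\set{(o,\set{v_j})},\\
t^\I=\set{o}\times\set{Q\subseteq V\mid Q\in W\text{ or $Q$ is not a position}},
\end{gather*}
leaving all other names empty.
If $F^\I\setminus\set{o}=2^Q$, then $(\exists a.F)^\I=2^{a(Q)}$.
It follows that \eqref{ax:g1} holds and, by induction, that for every $\EL$ concept $F$ the set $F^\I\setminus\set{o}$ is empty or of the form $2^Q$.

Substitute $F$ for $X$ in \eqref{ax:g2} or \eqref{ax:g3}.
Only $o$ can satisfy the left side, and if it does, then $F^\I\setminus\set{o}=2^Q$ for some $Q$.
In the case of \eqref{ax:g2}, we have $c_f\subseteq Q$, so $c_f$ witnesses $\exists t.F$.
In the case of \eqref{ax:g3}, we claim that $Q$ itself is a $t$-successor of $o$.
This is clear if $Q$ is not a position.
Otherwise $a(Q)$ is a position that includes a $t$-successor of $o$.
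This successor is a position, hence in $W$, hence total, and so it equals $a(Q)$.
Thus $a(Q)\in W$, and likewise $b(Q)\in W$, which gives $Q\in W$.

So $\I$ is a schema model of $\KB$, and $o\in C^\I$.
If $o\in(\exists t.A)^\I$, then $c_0$ includes a $t$-successor of $o$, and the same argument shows that $c_0\in W$.
\end{proof}

Finally, Lemmas~\ref{lem:linear} and~\ref{lem:safe} have no second-order counterparts.
Under that semantics, the axioms in \eqref{ax:two} provide a disjunction and a range restriction, respectively \cite{HK23}.
Either of them lets role chains test two context-free languages for a common word (cf.\ \cite{BGM98,BBL08}).

\begin{lem}
\label{lem:grammars}
Second-order entailment is undecidable for right-flat linear ontologies, and also for right-flat safe ontologies.
\end{lem}

\begin{proof}
Take two context-free grammars over an alphabet $T$, with disjoint nonterminals, no empty productions, and start symbols $g_1$ and $g_2$.
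Write $L(g)$ for the language generated by a symbol $g$.
It is undecidable whether $L(g_1)\cap L(g_2)\neq\emptyset$.
We use all grammar symbols as roles.
Let $\KB_0$ contain $\top\sqsubseteq\exists a.\top$ for each $a\in T$, and $\exists w.X\sqsubseteq\exists g.X$ for each production $g\to w$.

In a second-order model of $\KB_0$, every word over $T$ labels a path from every element, and the ends of a path labeled by a word of $L(g)$ are connected by $g$.
So, if the two languages intersect, every element $d$ has a common $g_1$- and $g_2$-successor $e$.
Moreover, $\KB_0$ has the second-order model $\I_0$ with domain $T^*$ and $g^{\I_0}=\set{(x,xy)\mid x\in T^*,\ y\in L(g)}$ for each symbol $g$.

\emph{Linear ontologies.}
Add $B\sqcap\exists g_1.X\sqsubseteq\exists g_1.(X\sqcap A)$, and consider the query $B\sqsubseteq\exists g_2.A$.
If the languages intersect and $d$ satisfies $B$, the valuation $X\mapsto\set{e}$ shows that $e$ satisfies $A$. So the query is entailed.
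Otherwise it fails in the model that extends $\I_0$ by $B=\set{\varepsilon}$ and $A=L(g_1)$.

\emph{Safe ontologies.}
With fresh roles $r,s,t$, add
\[
\top\sqsubseteq\exists r.A_1\sqcap\exists s.A_2,\qquad
\exists r.X\sqcap\exists s.X\sqsubseteq\exists t.X,\qquad
\exists g_i.\exists t.A_i\sqsubseteq B\quad(i=1,2),
\]
and consider the query $\top\sqsubseteq B$.
Taking the union of $A_1$ and $A_2$ for $X$ shows that every element satisfies $\exists t.A_1$ or $\exists t.A_2$.
If the languages intersect, we apply this to $e$ and find that $d$ satisfies $B$.
Otherwise, choose distinct $y_1,y_2\in T^*$ and extend $\I_0$ by $A_i=\set{y_i}$, $r=T^*\times\set{y_1}$, $s=T^*\times\set{y_2}$, and $B=T^*\setminus\set{\varepsilon}$.
Let $t$ map the words in $L(g_1)$ to $y_2$ and all other words to $y_1$.
As the languages are disjoint, $\varepsilon$ satisfies neither $\exists g_1.\exists t.A_1$ nor $\exists g_2.\exists t.A_2$.
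So we have a second-order model that refutes the query.
\end{proof}

Theorem~\ref{thm:undecidable} and Lemmas~\ref{lem:linear}--\ref{lem:grammars} now give the last three rows of Table~\ref{tab:results}.

\begin{thm}
\label{thm:classification}
Consider entailment of $\EL$ axioms from finite, range restricted $\ELX$ ontologies, with the ontology as part of the input.
\begin{enumerate}
\item For flat ontologies, schema entailment is undecidable and second-order entailment is \ExpTime-complete.
\item For right-flat linear ontologies, and likewise for right-flat safe ontologies, schema entailment is \ExpTime-complete and second-order entailment is undecidable.
\end{enumerate}
\end{thm}

\section{Conclusions and Outlook}
\label{sec:conclusions}

We have found a second source of undecidability for $\EL$ axiom schemata, which is independent of nesting.
It is the interaction of repeated variables on the left with variables inside conjunctions on the right.
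For right-flat ontologies, each of these features alone makes schema entailment \ExpTime-complete.
Together they make it undecidable, already at role depth one.
Neither of the two semantics is therefore algorithmically easier than the other in general.

Our results also show that decidability does not depend monotonically on the set of concepts that may be substituted.
For a finite set, entailment from $\KB_M'$ is ordinary $\EL$ entailment.
For the set of all $\EL$ concepts it is undecidable.
For the set of all $\ALC$ concepts it is decidable again.
Indeed, the Boolean normal modal logic axiomatized by strictly positive implications is Kripke complete by Sahlqvist's theorem \cite[Section~2]{KKTWZ19}, so entailment from these instances is second-order entailment, and Lemma~\ref{lem:stars} applies.

Several questions remain open.
Our constructions use many roles, and we do not know whether Corollary~\ref{cor:lewis} holds for a single diamond.
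The ontology $\KB_M$ conjoins variables with two different concept names, and we do not know whether one suffices.
Finally, the reduction alternates between the two kinds of axioms without bound.
A syntactic bound on this alternation may lead to a decidable fragment that contains both fragments of Lemmas~\ref{lem:linear} and~\ref{lem:safe}.

\end{document}
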